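# Function Computation through a Bidirectional Relay: The Zero-Error Region for Full-Support Sources and a Gap in the Cutset Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nodes A and B hold correlated finite sources $X$ and $Y$, and both need $Z=f(X,Y)$. Each sends one message to a relay, which answers with one broadcast. We give a single-letter characterization of the zero-error rate region for every function when $p_{XY}$ has full support, and more generally under a condition on the confusability graphs. Ravi and Dey had obtained such a characterization for component-wise one-to-one functions with full support. For $\epsilon$-error computation, we confirm their suspicion that the cutset bound is loose: for certain Boolean functions, the uplink sum rate needed at the least broadcast rate is exponentially larger than the bound. We then give a new $\epsilon$-error inner bound, in which the relay computes the function without learning the order of the samples. Under the weaker criterion of vanishing symbol error, this scheme gives the exact rate region when both confusability graphs are complete and $I(X;Y|Z)\le\max\{H(Z|X),H(Z|Y)\}$.

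## I. Introduction

Computing a function of distributed data often takes less communication than collecting the data [2], [3]. Ravi and Dey [1] studied this saving in the bidirectional relay network (RN). Nodes A and B observe i.i.d. copies of $X$ and $Y$ and send messages at rates $R_A$ and $R_B$ to a relay C. The relay broadcasts at rate $R_C$, and both end nodes must then output $Z=f(X,Y)$. The special case of exchanging the sources with $\epsilon$-error was solved in [4].

For zero error, [1, Theorem 1] shows that a relay knowing both sources needs exactly the rate
$$\rho=\max\{H(Z|X),H(Z|Y)\}.$$
This gives the rate region when the support is full and computing $f$ amounts to exchanging the sources [1, Corollary 1]. For general functions, [1, Theorems 2 and 3] give a multiletter formula and a single-letter inner bound. Charpenay, Le Treust and Roumy [5] later found the zero-error rate of point-to-point computation for a class of sources that includes full support. Their result describes one uplink in isolation. We determine how the uplink rates trade off against the broadcast rate.

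For $\epsilon$-error, [1] gives a cutset outer bound and an inner bound. Its Remark 1 says that the outer bound is suspected to be loose, but that no example is known. We give an example. It adapts the addressing functions used for simultaneous-message lower bounds in [6], [7].

Our inner bound starts from the fact that only the end nodes need the function values in their original order. They cut their sequences into rows and send the rows as unordered collections, which is known to save rate [8]. The relay pairs the rows by database alignment. The alignment thresholds are due to Cullina, Mittal and Kiyavash [9] and to Shirani, Garg and Erkip [10]. We know of no earlier use of them in a relay code.

### A. Contributions and organization of the paper

- Theorem 1 gives the zero-error region under a condition that holds for every function when the support is full. Under this condition, Corollary 1 says exactly when the zero-error and $\epsilon$-error regions agree.
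- Theorem 2 shows that the cutset bound can be loose for a Boolean function of a full-support source.
- Theorem 3 gives new inner bounds for arbitrary sources and functions. For the AND example of [1], it yields $\epsilon$-error rates outside the inner bound of [1].
- Theorem 4 concerns vanishing *symbol* error and complete confusability graphs. There the cutset bound is achievable after doubling $R_C$, and it is exact under an entropy condition. We do not prove this theorem for the block error criterion of [1].

Section II contains the definitions and Section III the results. The proofs are in Sections IV and V and the Appendix.

## II. Problem formulation and preliminaries

The alphabets $\mathcal X,\mathcal Y,\mathcal Z$ are finite, and every source symbol has positive marginal probability. The pairs $(X_i,Y_i)$ are i.i.d. with law $p$ and support $S$. Logarithms are to base 2, $h$ is the binary entropy function, and $X^{\setminus i}$ is $X^n$ without $X_i$. We use robust typicality, the covering and conditional typicality lemmas, and the Slepian–Wolf theorem as in [11].

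A scheme of length $n$ has messages $M_A=\phi_A(X^n)$, $M_B=\phi_B(Y^n)$ and $M_C=\phi_C(M_A,M_B)$. Node A decodes from $(X^n,M_C)$ and node B from $(Y^n,M_C)$. Each rate region is the closed convex hull of the achievable triples.

### A. Zero-error function computation

The messages are prefix-free binary words, and the rates are expected lengths per sample. For the region $\mathcal R_0$, both outputs must equal $Z^n$ with probability one. For the *unrestricted input* region $\mathcal R_u$, both outputs must be correct at each $i$ with $(x_i,y_i)\in S$, for every pair $(x^n,y^n)$.

### B. $\epsilon$-error function computation

The messages now have fixed length. For $\mathcal R_\epsilon$, the probability that either output differs from $Z^n$ must tend to zero. For the *symbol-error* region $\mathcal R_s$, only the expected fraction of wrong output symbols must tend to zero. We have
$$\mathcal R_u\subseteq\mathcal R_0\subseteq\mathcal R_\epsilon\subseteq\mathcal R_s .$$
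The middle inclusion follows by repeating a zero-error scheme and applying the law of large numbers to the message lengths.

We will use the quantity
$$J(X;Y)=-\frac12\log\sum_{x,x'}\Big(\sum_y\sqrt{p(x,y)\,p(x',y)}\Big)^2 ,$$
which is half the order-2 cycle mutual information of [9]. It is symmetric and nonnegative, and it vanishes exactly when $X$ and $Y$ are independent.

### C. Graph theoretic definitions

In the *confusability graph* $G_X$, symbols $x,x'$ are adjacent if some $y$ satisfies $(x,y),(x',y)\in S$ and $f(x,y)\ne f(x',y)$. The conditional graph entropy $H_{G_X}(X|Y)$ is the minimum of $I(U;X|Y)$ over random independent sets $U\ni X$ with $U-X-Y$ [3]. It equals $H(X|Y)$ when $G_X$ is complete. The definitions for $Y$ are symmetric. The *cutset region* $\mathcal R_{\rm cut}$ is given by
$$R_A\ge H_{G_X}(X|Y),\qquad R_B\ge H_{G_Y}(Y|X),\qquad R_C\ge\rho ,$$
and it contains $\mathcal R_\epsilon$ [1, Lemma 1].

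Regard $S$ as a bipartite graph, and let $K$ be the connected component containing $X$ and $Y$. This is the Gács–Körner common part [12].

**Definition 1.** Symbols $x,x'$ are *twins* if they have the same neighbours in $S$ and $f(x,y)=f(x',y)$ for each such neighbour $y$. Twins in $\mathcal Y$ are defined likewise. We write $\bar X,\bar Y$ for the twin classes of $X,Y$.

Each of $\bar X,\bar Y$ determines $K$. Also $Z=F(\bar X,\bar Y)$ for a function $F$, which we extend arbitrarily to pairs of probability zero.

**Definition 2.** *Condition (T)* holds if any two symbols of $\mathcal X$ in the same component are twins or are adjacent in $G_X$, and the same is true for $\mathcal Y$.

Condition (T) holds for every $f$ if each component of $S$ is complete bipartite, and in particular if the support is full. It also holds on any support if $G_X$ and $G_Y$ are complete.

## III. Results

### A. Results for zero-error computation

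**Theorem 1 (RN, zero-error region).** *Assume (T). Then $\mathcal R_0$ is the set of triples satisfying*
$$R_A\ge I(X;U|K),\quad R_B\ge I(Y;V|K),\quad R_C\ge\max\{H(Z|U),H(Z|V)\}\tag{1}$$
*for some $p(u|x)p(v|y)$ with $H(\bar X|U)=H(\bar Y|V)=0$. One may take $|\mathcal U|\le|\mathcal X|+1$ and $|\mathcal V|\le|\mathcal Y|+1$. If $S$ is also connected, then $K$ is constant and $\mathcal R_u=\mathcal R_0$.*

For a component-wise one-to-one function with full support, $\bar X=X$ and $\bar Y=Y$, and we recover [1, Corollary 1].

**Corollary 1.** *Assume (T).*

*(a) The least zero-error uplink rates are $H(\bar X|K)$ and $H(\bar Y|K)$. When both are used, the least broadcast rate is $\max\{H(Z|\bar X),H(Z|\bar Y)\}$.*

*(b) $\mathcal R_0=\mathcal R_\epsilon$ if and only if $I(\bar X;Y|K)=I(\bar Y;X|K)=0$. In that case both regions equal $\mathcal R_{\rm cut}$.*

A node can shorten the broadcast by describing data on which $f$ does not depend, as the next example shows.

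**Example 1.** Let $\alpha,\beta$ be independent fair bits. Obtain $\alpha',\beta'$ by flipping them independently with probability $q\in(0,\frac12)$. Put $X=(\alpha,\beta')$, $Y=(\beta,\alpha')$ and $Z=\alpha\oplus\beta$. In (1) we have $I(X;U)=2-H(\beta'|U)$ and $H(Z|U)=H(\beta|U)$. Mrs. Gerber's lemma [11] gives $H(\beta|U)\ge h(q*h^{-1}(H(\beta'|U)))$, where $*$ is binary convolution. Equality holds when $U$ consists of $\alpha$ and the output of a binary symmetric channel with input $\beta'$. Hence $\mathcal R_0$ is
$$R_A,R_B\ge1,\qquad R_C\ge h\Big(q*h^{-1}\big((2-\min\{R_A,R_B\})^+\big)\Big).$$
The three rates have individual minima $1,1,h(q)$, but these cannot be attained together.

**Remark 1.** For $f(x,y)=(x,y)$ on a general support, the least $R_A$ is the complementary graph entropy [13]. A single-letter formula for all supports would therefore have to include one for that quantity.

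### B. Results for $\epsilon$-error computation

**Theorem 2 (RN, the cutset bound is loose).** *For every integer $m\ge3$ there are a full-support source and a Boolean function, with both confusability graphs complete, such that*
$$H(X|Y)=H(Y|X)\le\log m+3,\qquad H(Z|X)=H(Z|Y)=1,$$
*and, for a finite constant $c_m$, every triple in $\mathcal R_s$ satisfies*
$$R_A+R_B+c_m(R_C-1)\ge m-2.\tag{2}$$
*In particular, $\mathcal R_\epsilon\ne\mathcal R_{\rm cut}$ for $m\ge17$.*

At $R_C=1$, the cutset bound allows an uplink sum rate of $2\log m+6$, whereas $m-2$ is necessary.

**Theorem 3 (RN, inner bounds).** *Let $W=w(X,Y)$ be any function that determines $Z$. Let $\mathcal R(W,t)$ be the set of triples with*
$$R_A\ge H(X|Y),\qquad R_B\ge H(Y|X),\qquad R_A+R_B\ge H(X,Y)-t,$$
$$R_C\ge\max\{H(W|X),H(W|Y)\}.$$

*(a) $\mathcal R(W,t)\subseteq\mathcal R_\epsilon$ for $t=\min\{J(X;Y),J(X;W),J(Y;W)\}$.*

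*(b) $\mathcal R(W,t)\subseteq\mathcal R_s$ for $t=\min\{I(X;Y),I(X;W),I(Y;W)\}$.*

Part (a) does not contain the inner bound of [1, Theorem 5] in general, and the two can be time-shared.

**Theorem 4 (RN, symbol-error region).** *Let both confusability graphs be complete. Then $\mathcal R_s\subseteq\mathcal R_{\rm cut}$. A triple in $\mathcal R_{\rm cut}$ belongs to $\mathcal R_s$ if it satisfies either of*
$$R_C\ge\min\{H(X|Y),\ H(Y|X),\ H(Z|X)+H(Z|Y)\},\tag{3}$$
$$R_A+R_B+R_C\ge H(X|Y)+H(Y|X)+I(X;Y|Z).\tag{4}$$
*Consequently $(H(X|Y),H(Y|X),2\rho)\in\mathcal R_s$, and $\mathcal R_s=\mathcal R_{\rm cut}$ whenever*
$$\min\{I(X;Y|Z),\ H(X|Y),\ H(Y|X)\}\le\rho.\tag{5}$$

Theorem 2 shows that the equality can fail without (5).

**Example 2.** Let $Z=X\cdot Y$, where $X,Y$ are fair bits that differ with probability $q\in(0,1)$, $q\ne\frac12$. The corner of $\mathcal R_{\rm cut}$ is $(h(q),h(q),h(q)/2)$. At $R_C=h(q)/2$, the inner bound of [1, Theorem 5] requires $R_A+R_B\ge1+h(q)$. Theorem 3(a) with $W=Z$ strictly lowers this, since $X,Y,Z$ are pairwise dependent. Moreover, the inequality $h(x)\ge4x(1-x)$ gives
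$$I(X;Y|Z)-\rho=1-h\big(\tfrac{1-q}2\big)-\tfrac12h(q)\le q^2-2q(1-q).$$
So $\mathcal R_s=\mathcal R_{\rm cut}$ for $q\le\frac23$. For $q=\frac14$ and $R_C=\rho$, the sum rates are as follows.

| Scheme | Criterion | $R_A+R_B$ |
|---|---|---|
| [1, Theorem 5] | $\epsilon$-error | 1.811 |
| Theorem 3(a) | $\epsilon$-error | 1.715 |
| Theorem 4 (optimal) | symbol error | 1.623 |

## IV. Zero-error computation: Proofs of Theorem 1 and Corollary 1

### A. Proof of Theorem 1

*Cardinality.* Since $U$ determines $K$, we have $I(X;U|K)=H(X|K)-H(X|U)$. Fix the posteriors $p(x|u)$ and vary the weights $p(u)$. Preserving $p(x)$ and $H(X|U)$ imposes $|\mathcal X|+1$ linear equations. The linear function $H(Z|U)$ is minimized at a vertex of the resulting polytope, where at most $|\mathcal X|+1$ weights are positive. The same holds for $V$. The region (1) is therefore closed. It is convex because a time-sharing variable can be appended to $U$ and $V$.

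The converse rests on the following lemma. Part (i) is the point-to-point argument of [5]. Part (ii) is a counterpart of [1, Theorem 4], which says that the relay knows $Z^n$ when the support is full.

**Lemma 1.** *Under (T), in every zero-error scheme, (i) $(M_A,K^n)$ determines $\bar X^n$, and (ii) $(M_A,M_C,K^n)$ determines $Z^n$.*

*Proof.* (i) Let $x^n,x'^n$ give the same $(M_A,K^n)$. Where $x_i,x_i'$ are twins, choose any common neighbour $y_i$. Elsewhere, use (T) to choose a common neighbour with $f(x_i,y_i)\ne f(x_i',y_i)$. Both $(x^n,y^n)$ and $(x'^n,y^n)$ have positive probability, and B cannot tell them apart. So the second case never occurs.

(ii) Let $(x^n,y^n)$ and $(x'^n,y'^n)$ have positive probability and the same $(M_A,M_C,K^n)$. By (i), $x_i$ and $x_i'$ are twins for all $i$. Hence $(x^n,y'^n)$ has positive probability, and it has the same function values and messages as $(x'^n,y'^n)$. Node A cannot distinguish $(x^n,y'^n)$ from $(x^n,y^n)$. All three pairs therefore have the same function values. ∎

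*Converse.* We single-letterize as in source coding with a helper [14], [15]. Put $U_i=(M_A,K^n,X^{i-1})$. This is a function of $X^n$, so $U_i-X_i-Y_i$. It determines $\bar X_i$ by Lemma 1(i). Since the messages are prefix-free,
$$nR_A\ge I(M_A;X^n|K^n)=\sum_iI(U_i;X_i|K_i).$$
By Lemma 1(ii),
$$nR_C\ge H(M_C)\ge H(Z^n|M_A,K^n)\ge\sum_iH(Z_i|U_i,Z^{i-1})=\sum_iH(Z_i|U_i).$$
The last step holds because $Z^{i-1}$ is independent of $(X^n,Z_i)$ given $X^{i-1}$.

Take $U=(U_\Theta,\Theta)$ for an independent uniform time $\Theta$, and obtain $V$ in the same way from node B. The conditions in (1) involve only the separate laws of $(U,X,Y)$ and $(V,X,Y)$. We may therefore couple $U$ and $V$ through $p(u|x)p(v|y)$.

*Achievability.* Fix $U,V$ and $\delta>0$. For large $k$, a *group* consists of $k_\kappa=\lfloor k\,p(\kappa)\rfloor$ independent samples from $p(x,y|\kappa)$ for each component $\kappa$, arranged in a fixed order. Denote its contents by $(\mathbf X,\mathbf Y,\mathbf Z)$. We first construct a code for $N$ independent groups.

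**Encoding at nodes A and B.** For each $\kappa$, the covering lemma gives a codebook of rate slightly above $I(X;U|K=\kappa)$. With probability tending to one, it contains a word jointly typical with the $\kappa$-part of $\mathbf X$. Let $P$ record, for each $\kappa$, the first such word if there is one, and that part of $\mathbf X$ otherwise.

A robustly typical pair contains no symbol pair of probability zero. Thus $P$ *always* determines the twin classes of $\mathbf X$. By conditional typicality and $U-X-Z$, the chosen words are also jointly typical with the corresponding parts of $\mathbf Z$ with probability tending to one. For small typicality parameters and large $k$, this gives
$$H(P)\le k\big(I(X;U|K)+\delta\big),\qquad H(\mathbf Z|P)\le k\big(H(Z|U)+\delta\big).$$
Define $Q$ from $\mathbf Y$ and $V$ in the same way. The nodes send Huffman codewords for $P^N$ and $Q^N$.

**Encoding at the relay.** The relay computes $\mathbf Z^N$ from $(P^N,Q^N)$ using $F$. Put $R=\max\{H(Z|U),H(Z|V)\}$. For large $N$, Slepian–Wolf random binning gives one bin map of $\lceil Nk(R+2\delta)\rceil$ bits and two decoders, with side information $P^N$ and $Q^N$, whose total error probability is at most $\delta$.

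We remove the errors by the device of [1, Theorem 1]. The relay runs both decoders itself. It sends the bin index if both succeed, and $\mathbf Z^N$ uncoded otherwise, with a flag bit. Both nodes then always recover $\mathbf Z^N$. The expected length is at most $Nk(R+2\delta+\delta\log|\mathcal Z|)+O(1)$.

**Forming the groups.** Let $n=\lceil(1+\delta)Nk\rceil$. Both end nodes know $K^n$. With probability tending to one as $N\to\infty$, every $\kappa$ occurs at least $Nk_\kappa$ times. The nodes then distribute the first $Nk_\kappa$ occurrences of each $\kappa$ over $N$ groups. Given $K^n$, these groups are independent and have the law above.

The remaining samples are sent uncoded, and the relay returns their values of $F$. For large $k$ there are $O(\delta n)$ of them. If some $\kappa$ occurs too rarely, all samples are handled in this way, as signalled by a flag bit. The end nodes restore the original order from $K^n$. The scheme has zero error, and its rates are within $O(\delta)$ of the bounds in (1).

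If $S$ is connected, no reordering takes place. On every input, both nodes then output $F(\bar x_i,\bar y_i)$ for all $i$. The scheme is thus valid for unrestricted inputs. ∎

### B. Proof of Corollary 1

(a) For admissible $U$,
$$I(X;U|K)=H(\bar X|K)+I(X;U|\bar X).$$
The last term vanishes for $U=\bar X$. Whenever it vanishes, $U$ is independent of $(X,Y)$ given $\bar X$, and so $H(Z|U)=H(Z|\bar X)$. The same applies to $V$.

(b) With $\epsilon$-error, $R_A=H(\bar X|Y)$ is achievable: B sends $Y^n$, A sends a bin index of $\bar X^n$, and the relay broadcasts $Z^n$. By (a), $\mathcal R_0=\mathcal R_\epsilon$ therefore forces $I(\bar X;Y|K)=0$, and by symmetry $I(\bar Y;X|K)=0$.

Conversely, suppose both vanish. By (T), an independent set of $G_X$ meets each component in at most one twin class. Hence $H_{G_X}(X|Y)\ge H(\bar X|Y)=H(\bar X|K)$. The chain $\bar Y-K-X$ gives $H(Z|X)=H(Z|\bar X)$. With the symmetric facts and (a), we get $\mathcal R_{\rm cut}\subseteq\mathcal R_0\subseteq\mathcal R_\epsilon\subseteq\mathcal R_{\rm cut}$. ∎

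## V. $\epsilon$-error computation: Proofs of Theorems 2–4

### A. Proof of Theorem 2

We need a conditional form of a common-information inequality of Makarychev and Makarychev [16]. A proof is in the Appendix.

**Lemma 2.** *Suppose that for each $z$ the edges $\{(x,y)\in S:f(x,y)=z\}$ form a connected graph. There is a constant $c$ such that, for every $n$ and every function $M$ of $(X^n,Y^n)$,*
$$H(M|Z^n)\le c\,\big[H(M|X^n,Z^n)+H(M|Y^n,Z^n)\big].$$

**The source and the function.** Let $T$ be a uniform binary matrix with zero diagonal, indexed by $\mathbb Z_m\times\mathbb Z_m$. Let $E$ be an independent Bernoulli$(m^{-2})$ variable. Put $T'=T$ if $E=0$, and let $T'$ be an independent copy of $T$ if $E=1$. Let $\sigma,\tau\in\mathbb Z_m$ and $\alpha,\beta\in\{0,1\}$ be uniform, mutually independent, and independent of $(T,T',E)$. Define
$$X=(T,\sigma,\alpha),\qquad Y=(T',\tau,\beta),\qquad Z=\alpha\oplus\beta\oplus g,$$
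$$g=\begin{cases}T[\sigma,\tau]&\text{if }T=T',\\ \mathbf 1\{\sigma=\tau\}&\text{if }T\ne T'.\end{cases}$$
The support is full. Since $H(T|T')\le H(E)+m^{-2}H(T)\le2$, we have $H(X|Y)=H(Y|X)\le\log m+3$. The bit $Z$ is fair, independent of $X$, and independent of $Y$.

**The confusability graphs are complete.** View $g$ as an array with rows $(T,\sigma)$ and columns $(T',\tau)$. Symbols that differ only in $\alpha$ are adjacent in $G_X$. For the other pairs, it suffices that two distinct rows $(T,\sigma)$ and $(\tilde T,\tilde\sigma)$ agree in some column and differ in another.

Choose $T'\notin\{T,\tilde T\}$. The rows agree at $(T',\tau)$ for any $\tau\notin\{\sigma,\tilde\sigma\}$. If $\sigma\ne\tilde\sigma$, they differ at $(T',\sigma)$. If $\sigma=\tilde\sigma$, they differ at the column $(T,\sigma)$, because $T[\sigma,\sigma]=0$. The argument for $G_Y$ is symmetric.

**Lemma 2 applies.** Fix $z$ and consider the graph $\{f=z\}$. Given $x$ and a column, exactly one $\beta$ gives $f=z$, and likewise given $y$ and a row. So every component contains a symbol belonging to each row.

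Let $T_0$ have a single 1, at position $[0,1]$. The values of $g$ on the rows and columns $(T_0,0),(T_0,1)$ have odd sum. Following this four-cycle gives a path from the symbol $(T_0,0,0)$ of $\mathcal X$ to $(T_0,0,1)$. Every component contains one of these two symbols, so the graph is connected.

**A short broadcast reveals $Z^n$.** Take codes with vanishing symbol error. Fano's inequality gives $I(M_C;Z^n|X^n)\ge n-o(n)$. Therefore $H(M_C)\ge n-o(n)$ and
$$H(M_C|X^n,Z^n)\le n(R_C-1)+o(n).$$
The same bound holds with $Y^n$ in place of $X^n$. By Lemma 2,
$$H(Z^n|M_C)=n-H(M_C)+H(M_C|Z^n)\le2cn(R_C-1)+o(n).\tag{6}$$

**Counting.** We now use the counting idea behind the lower bounds for addressing functions [6], [7]. For $a,b\in\mathbb Z_m$, run the code after replacing every $\sigma_i$ by $\sigma_i+a$ and every $\tau_i$ by $\tau_i+b$. Let $Z^n_{ab}$ be the function values in this run. Each run has the original input law, so (6) holds for it. The $m^2$ broadcasts are functions of only $m$ messages from A and $m$ messages from B. Hence
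$$H\big((Z^n_{ab})_{a,b}\big)\le mn(R_A+R_B)+2cm^2n(R_C-1)+o(n).$$

Given $(\sigma_i,\tau_i,\alpha_i,\beta_i)$ and $E_i=0$, the $m^2$ function values at time $i$ determine $T_i$. The left side is therefore at least
$$n(1-m^{-2})\,m(m-1)\ge nm(m-2).$$
Dividing by $nm$ gives (2) with $c_m=2cm$. Finally, $m-2>2\log m+6$ for $m\ge17$. ∎

### B. Proof of Theorem 3

Fix $t>0$. For block length $n$, put $k=\lceil(\log n)/t\rceil$ and $\ell=\lfloor n/k\rfloor$, so that $(\log\ell)/k\to t$. Cut the sequences into $\ell$ *rows* $\mathbf x_j,\mathbf y_j,\mathbf w_j$ of length $k$. Fewer than $k$ samples remain, and they are exchanged uncoded at negligible rate.

An *assignment* of a multiset $\mathcal M$ of $\ell$ rows pairs its elements bijectively with $\mathbf x_1,\dots,\mathbf x_\ell$. Part (a) of the next lemma, with its proof, is from [9]. Part (b) is a version of [10, Theorem 1] that tolerates corrupted rows.

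**Lemma 3.** *(a) Let $t<J(X;Y)$. With probability tending to one, every assignment of $\{\mathbf y_j\}$ that maximizes the product of the pair probabilities gives $\mathbf y_j$ to $\mathbf x_j$ for all $j$.*

*(b) Let $t<\theta<I(X;Y)$. Call $\mathbf x,\mathbf y$ linked if $p(\mathbf x,\mathbf y)\ge2^{k\theta}p(\mathbf x)p(\mathbf y)$. There is $\gamma=\gamma_n\to0$ such that the following holds with probability tending to one. For every $\eta\ge0$ and every $\mathcal M$ obtained from $\{\mathbf y_j\}$ by replacing at most $\eta\ell$ rows, every assignment with the most linked pairs gives $\mathbf y_j$ to $\mathbf x_j$ for all but $2(\gamma+\eta)\ell$ indices.*

*Proof.* (a) Let $\Phi$ be the matrix with entries $\sqrt{p(x,y)}$. The eigenvalues $\lambda_i\ge0$ of $\Phi\Phi^{\mathsf T}$ satisfy $\sum\lambda_i=1$ and $\sum\lambda_i^2=2^{-2J}$, where $J=J(X;Y)$. Hence $\sum\lambda_i^r\le2^{-rJ}$ for $r\ge2$.

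Let a permutation $\pi$ move $d$ indices. The probability that it scores at least as well as the identity is at most
$$\sum_{(\mathbf x_j,\mathbf y_j)_j}\ \prod_j\sqrt{p(\mathbf x_j,\mathbf y_j)\,p(\mathbf x_j,\mathbf y_{\pi(j)})}=\prod_{\text{cycles }O\text{ of }\pi}\Big(\sum_i\lambda_i^{|O|}\Big)^k\le2^{-kdJ}.$$
There are at most $\ell^d$ such permutations, and $\sum_{d\ge2}(\ell\,2^{-kJ})^d\to0$.

(b) Call $j$ *good* if $\mathbf x_j$ is linked to $\mathbf y_j$ and to no $\mathbf y_{j'}$ with $j'\ne j$. The true pair is linked with probability $1-o(1)$, by the law of large numbers. An independent pair is linked with probability at most $2^{-k\theta}$. So $j$ is good with probability $1-o(1)$. By Markov's inequality, there is $\gamma\to0$ such that, with probability tending to one, all but $\gamma\ell$ indices are good.

On this event, write $\mathcal M=\{\mathbf y_j'\}$, with $\mathbf y_j'=\mathbf y_j$ for all but $\eta\ell$ indices. The identity assignment has at most $(\gamma+\eta)\ell$ unlinked pairs, and hence so has an optimal one. A good index that receives a linked, unreplaced row receives its own row. This leaves at most $\gamma\ell+(\gamma+\eta)\ell+\eta\ell$ other indices. ∎

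We prove both parts of the theorem together. We may assume $t\le I(X;Y)$, since larger values give the same region. The case $t=0$ follows from the Slepian–Wolf theorem. By closure, we may otherwise take $t$ positive and strictly below the stated minimum. By symmetry and time sharing, it suffices to achieve $R_A=H(X)-t$ and $R_B=H(Y|X)$. Off $S$, let $w$ take any value that it takes on $S$. Fix $\delta>0$.

**Encoding at node A.** Node A describes the multiset $\{\mathbf x_j\}$. There are at most $\Lambda=\lfloor2^{k(H(X)+\delta)}\rfloor$ typical rows, and $\Lambda\ge\ell$ for large $n$. With probability tending to one, at most $\delta\ell$ rows are atypical. The number of such multisets is at most
$$\binom{\Lambda+\ell}{\ell}(|\mathcal X|^k+1)^{\delta\ell}\le\Big(\frac{6\Lambda}{\ell}\Big)^{\ell}(|\mathcal X|^k+1)^{\delta\ell}\le2^{n(H(X)-t+O(\delta))}.$$

**Encoding at node B.** Node B sends a random bin index of the multiset $\{\mathbf y_j\}$, at rate $H(Y|X)+2\delta$.

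**Encoding at the relay.** The relay concatenates A's rows in lexicographic order to form $\tilde x^n$. It lists the row multisets of all $y^n$ jointly typical with $\tilde x^n$. The list has at most $2^{n(H(Y|X)+\delta)}$ members. It contains $\{\mathbf y_j\}$ whenever $(X^n,Y^n)$ is typical, since a common permutation preserves typicality. The list is independent of B's binning, so the bin index identifies $\{\mathbf y_j\}$ with probability tending to one.

The relay now pairs the two multisets by the appropriate rule of Lemma 3. Neither rule needs the original order of the rows. It applies $w$ to the pairs and obtains a multiset $\mathcal M$. With probability tending to one, $\mathcal M=\{\mathbf w_j\}$ in case (a), and the two differ in at most $2\gamma\ell$ rows in case (b). Here $\gamma=0$ in case (a). In case (b), $\gamma$ is the largest of the values that Lemma 3 gives for $(X,Y)$, $(X,W)$ and $(Y,W)$.

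The relay broadcasts a bin index of $\mathcal M$, using an independent random binning of rate $\max\{H(W|X),H(W|Y)\}+2\delta$.

**Decoding at node A.** Node A takes every $w^n$ jointly typical with $X^n$, replaces at most $2\gamma\ell$ of its rows in all possible ways, and lists the resulting multisets. The list has size at most
$$2^{n(H(W|X)+\delta)}\,2^\ell\,|\mathcal W|^{2\gamma n}=2^{n(H(W|X)+\delta+o(1))}.$$
Both the list and $\mathcal M$ are independent of the relay's binning. So A recovers $\mathcal M$ with probability tending to one.

Node A then applies Lemma 3, for the pair $(X,W)$, to $\mathcal M$ and its own rows, whose order it knows. It obtains every $\mathbf w_j$ in case (a), and all but $6\gamma\ell$ of them in case (b). These rows determine the corresponding values of $Z$.

Node B decodes in the same way. Fixing binnings that are at least as good as the average and letting $\delta\to0$ completes the proof. ∎

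### C. Proof of Theorem 4

*Converse.* Fano's inequality gives $R_C\ge\rho$. For the uplinks, note that B's output is a function of $(M_A,Y^n)$. Let $\Psi_i(y)$ be its $i$th symbol when $Y_i$ is replaced by $y$. The map $\Psi_i$ is determined by $(M_A,Y^{\setminus i})$, so it is independent of $Y_i$ given $X_i$.

Let $D_i$ be B's error probability at time $i$, and let $p_*$ be the least positive value of $p(y|x)$. With probability at least $1-D_i/p_*$, the map $\Psi_i$ agrees with $f(X_i,\cdot)$ on all neighbours of $X_i$. Since $G_X$ is complete, a given map can agree in this way with at most one symbol of $\mathcal X$. Fano's inequality now gives $H(X^n|M_A,Y^n)=o(n)$, and hence $R_A\ge H(X|Y)$. Likewise $R_B\ge H(Y|X)$.

*Achievability under (3).* If $R_C\ge H(Y|X)$, apply Theorem 3(b) with $W=(Y,Z)$. Then $t=I(X;Y)$, $H(W|X)=H(Y|X)$ and $H(W|Y)=H(Z|Y)$, as required. The case $R_C\ge H(X|Y)$ is symmetric.

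Suppose $R_C\ge H(Z|X)+H(Z|Y)$. For independent sources, use Theorem 3 with $W=Z$. Otherwise run its scheme with $t$ approaching $I(X;Y)$ from below, and broadcast two bin indices: one for $W=(X,Z)$ and one for $W=(Y,Z)$. Node A's decoding needs only $t<I(X;W)$ and a bin rate above $H(W|X)$. For $W=(X,Z)$, these quantities are $H(X)$ and $H(Z|X)$. So rate $H(Z|X)$ serves A, and likewise rate $H(Z|Y)$ serves B.

*Achievability under (4).* We may now assume $\rho\le R_C<\min\{H(X|Y),H(Y|X)\}$. Apply Theorem 3(b) to blocks of $r$ samples, with $W=(Z^r,X^{r_1},Y^{r_2})$. Then
$$H(W|Y^r)=r_1H(X|Y)+(r-r_1)H(Z|Y),$$
$$H(W|X^r)=r_2H(Y|X)+(r-r_2)H(Z|X).$$
Choose the largest $r_1,r_2\le r$ that keep these at most $rR_C$. Both entropies are then $rR_C-O(1)$. Also
$$I(X^r;Y^r|W)=(r-\max\{r_1,r_2\})\,I(X;Y|Z)\le rI(X;Y|Z).$$
By the chain rule,
$$\begin{aligned}I(X^r;W)&=I(X^r;Y^r)+H(W|Y^r)-I(X^r;Y^r|W)\\&\ge r\big[I(X;Y)+R_C-I(X;Y|Z)\big]-O(1),\end{aligned}$$
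and the same bound holds for $I(Y^r;W)$. Per sample, the sum-rate constraint of Theorem 3(b) is therefore met if
$$R_A+R_B\ge H(X|Y)+H(Y|X)+\big(I(X;Y|Z)-R_C\big)^++O(1/r).$$
Letting $r\to\infty$ proves the claim. Finally, under (5), every triple of $\mathcal R_{\rm cut}$ satisfies (3) or (4). ∎

## VI. Conclusion

We characterized the zero-error region of the bidirectional relay under condition (T), which covers every function of a full-support source. For $\epsilon$-error, we showed that the cutset bound is loose in general and that discarding the order of the samples gives new achievable rates.

The general $\epsilon$-error region remains open. In particular, we do not know whether Theorem 4 holds for $\mathcal R_\epsilon$. Its scheme may mispair a vanishing fraction of the rows, and the usual correction by a short hash of $Z^n$ is unavailable because the relay does not know $Z^n$ in order.

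## Appendix: Proof of Lemma 2

Fix $z$ and let $\mu(x,y)=p(x,y|z)$. For a signed measure $\nu$ on the support of $\mu$, put
$$\nu'(x,y)=\nu(x)\mu(y|x),\qquad\nu''(x,y)=\nu(y)\mu(x|y).$$
The linear map $\nu\mapsto(\nu-\nu',\nu-\nu'')$ vanishes exactly when $\nu/\mu$ is both a function of $x$ and a function of $y$. By connectedness, its kernel consists of the multiples of $\mu$. It is therefore injective on measures of total mass zero. Applying it to $\nu-\mu$, we get a constant $c'$ such that all probability measures $\nu$ satisfy
$$\|\nu-\mu\|_1^2\le c'\big(\|\nu-\nu'\|_1^2+\|\nu-\nu''\|_1^2\big).$$

The chi-square bound gives $D(\nu\|\mu)\le(\log e)\|\nu-\mu\|_1^2/\mu_*$, where $\mu_*$ is the least positive mass of $\mu$. With Pinsker's inequality, we obtain
$$D(\nu\|\mu)\le c\,\big[D(\nu\|\nu')+D(\nu\|\nu'')\big],$$
where one constant $c$ serves all $z$. For any finite random variable $L$, averaging over $\nu=p(x,y|l,z)$ yields
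$$I(L;X,Y|Z)\le c\,\big[I(L;Y|X,Z)+I(L;X|Y,Z)\big].\tag{7}$$

Put $L_i=(M,X^{i-1},Y^{i-1},Z^{\setminus i})$. By the chain rule and the independence of the samples,
$$H(M|Z^n)=\sum_iI(L_i;X_i,Y_i|Z_i),$$
$$H(M|X^n,Z^n)=\sum_iI(M,X^{\setminus i},Y^{i-1},Z^{\setminus i};Y_i|X_i,Z_i)\ge\sum_iI(L_i;Y_i|X_i,Z_i).$$
The symmetric inequality holds for $H(M|Y^n,Z^n)$. Summing (7) over $i$ proves the lemma. ∎

## References

[1] J. Ravi and B. K. Dey, "Function computation through a bidirectional relay," *IEEE Trans. Inf. Theory*, vol. 65, no. 2, pp. 902–916, 2019. Statement numbers refer to arXiv:1609.07923.

[2] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[3] A. Orlitsky and J. R. Roche, "Coding for computing," *IEEE Trans. Inf. Theory*, vol. 47, 2001.

[4] A. D. Wyner, J. K. Wolf and F. M. J. Willems, "Communicating via a processing broadcast satellite," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

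[5] N. Charpenay, M. Le Treust and A. Roumy, "Optimal zero-error coding for computing under pairwise shared side information," arXiv:2211.03649.

[6] L. Babai, A. Gál, P. G. Kimmel and S. V. Lokam, "Communication complexity of simultaneous messages," *SIAM J. Comput.*, vol. 33, 2003.

[7] Z. Bar-Yossef, T. S. Jayram, R. Kumar and D. Sivakumar, "Information theory methods in communication complexity," *Proc. IEEE Conf. Computational Complexity*, 2002.

[8] L. R. Varshney and V. K. Goyal, "Toward a source coding theory for sets," *Proc. Data Compression Conf.*, 2006.

[9] D. Cullina, P. Mittal and N. Kiyavash, "Fundamental limits of database alignment," arXiv:1805.03829.

[10] F. Shirani, S. Garg and E. Erkip, "A concentration of measure approach to database de-anonymization," arXiv:1901.07655.

[11] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

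[12] P. Gács and J. Körner, "Common information is far less than mutual information," *Problems of Control and Information Theory*, vol. 2, 1973.

[13] P. Koulgi, E. Tuncel, S. L. Regunathan and K. Rose, "On zero-error source coding with decoder side information," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[14] A. D. Wyner, "On source coding with side information at the decoder," *IEEE Trans. Inf. Theory*, vol. 21, 1975.

[15] R. Ahlswede and J. Körner, "Source coding with side information and a converse for degraded broadcast channels," *IEEE Trans. Inf. Theory*, vol. 21, 1975.

[16] K. Makarychev and Y. Makarychev, "Chain independence and common information," *IEEE Trans. Inf. Theory*, vol. 58, 2012.
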